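\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
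\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{A Sharp Threshold for Score Inference in Non-Convex\\ Penalized Regression with Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized score tests can be defined for non-convex penalties such as SCAD and MCP, but the usual routes to a reference distribution require selection consistency or convexity. We study this problem for Gaussian errors and polynomially many Gaussian features with a well-conditioned covariance, allowing the number of selected features to be proportional to the sample size $n$. We compare the regression with a reference problem driven by a single Gaussian vector. Suppose that the reference problem has a branch of well-conditioned local minimizers that obey a degrees-of-freedom balance. What happens in the regression is then decided by $\df_2$, the trace of the square of a smoother matrix. If $\df_2\le(1-c)n$ on the branch, then with probability exponentially close to one the regression has exactly one corresponding stationary point. This point is a local minimizer, and the joint law of all its centered scores is at most a constant times a Gaussian law. If $\df_2\ge(1+c)n$, then with the same probability there is no such point. Below the threshold, and under a bound on the tuning parameter, we obtain asymptotically exact simultaneous inference for SCAD and MCP; intervals for the coefficients require a known covariance. For proportionally many independent features, our hypotheses follow from a nondegenerate solution of two scalar equations, and the threshold is the de Almeida--Thouless line predicted by the replica method.
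\end{abstract}

\noindent\textbf{\textit{Keywords---}} Kac--Rice formula, MCP, non-convex penalty, $p$-value, SCAD, simultaneous inference

\section{Introduction}\label{sec:intro}
Consider an outcome $\y\in\R^n$ and features $\X=[\bx_1,\dots,\bx_d]\in\R^{n\times d}$ related by
\begin{equation}\label{model}
\y=\X\bbeta+\beps .
\end{equation}
When $d$ is large, $\bbeta$ is commonly estimated by a stationary point of
\begin{equation}\label{obj}
\frac1{2n}\|\y-\X\bb\|_2^2+\sum_{j=1}^dJ_j(b_j).
\end{equation}
Two popular penalties are MCP \citep{zhang} and SCAD \citep{fanli}, given respectively by
\begin{equation}\label{pen}
J(x)=\int_0^{|x|}(\lambda-\mu u)_+\,\dd u,\qquad
J(x)=\int_0^{|x|}\{\lambda-\mu(u-\lambda)_+\}_+\,\dd u .
\end{equation}
Both reduce to the lasso when $\mu=0$. When $\mu>0$ and $d>n$, the objective \eqref{obj} is not convex.

\citet{vsw} proposed to test a feature by its correlation with the residuals of a penalized fit. They found the limiting distribution of this \emph{penalized score} for the lasso, for a fixed design under which the selected model is asymptotically deterministic. They noted that the same score governs which coefficients SCAD sets to zero, and left its reference distribution open. Oracle results for non-convex penalties \citep{fanli,zhang,loh} give an answer when the true model is selected with high probability. They do not cover signals at the noise level, or fits that select a positive fraction of the null features.

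For convex penalties and Gaussian features, that regime is well understood. Approximate message passing \citep{bm} and Gordon's inequality \citep{gordon,stojnic,toh} relate the regression to a simple Gaussian problem, and \citet{cmw} and \citet{bz} establish normal approximations for debiased estimators. In all of this work, convexity is what transfers the conclusion to the estimator.

For SCAD and MCP, the replica method predicts that the same description holds up to a stability boundary of the kind found by \citet{at}; see \citet{sakata}. \citet{bolthausen} showed, in a spin glass, that message passing converges up to this boundary. The closest rigorous result that we know of is due to \citet{vilucchio}, who combine message passing with Gordon's inequality to prove the replica formula for non-convex models under a stability condition. Results of this kind describe the objective value and averages over coordinates. A reference distribution for all $d$ tests requires the joint law of the scores at an exact stationary point.

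In this paper we obtain that law for Gaussian features, and locate the point at which it ceases to apply. Given a regular branch of local minimizers of the simple Gaussian problem, we show that \eqref{obj} has exactly one corresponding stationary point on one side of the boundary, and none on the other. The results concern this stationary point. We do not claim that it is the global minimizer, or that \eqref{obj} has no others.

We count stationary points by the Kac--Rice method, which \citet{cfm} and \citet{ams} have applied to high-dimensional estimation at exponential precision. A first moment does not ordinarily prove existence. We get around this by counting with signs, as in \citet{adler}. The expected signed count is a Taylor coefficient of an explicit function, and the signed count has an exponentially small gradient with respect to the data, so it concentrates. \citet{panahi} also compares zeros of Gaussian processes, but assumes that the zero is unique.

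Section~\ref{sec:setup} introduces the score statistics and the reference problem. Section~\ref{sec:main} states the threshold and its consequences for inference. Section~\ref{sec:iid} verifies the hypotheses for SCAD and MCP with independent features. Section~\ref{sec:disc} is a discussion, and the proofs are in the Appendix.

\section{Score statistics at a stationary point}\label{sec:setup}
Vectors and matrices are in bold, and a subscript $\A$ selects a subvector, a set of columns of a data matrix, or a principal submatrix of a square matrix. We measure $\y$ in units of the error standard deviation; none of our statistics requires this unit to be known. Fix a constant $C\ge2$. We assume the following throughout.
\begin{itemize}
\item[({\bf A1})] The rows of $\X$ are independent $N_d(0,\bSigma)$, the eigenvalues of $\bSigma$ lie in $[1/C,C]$, and $\beps\sim N_n(0,\bI_n)$ is independent of $\X$.
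\item[({\bf A2})] Each $J_j$ is continuous and piecewise quadratic with finitely many pieces, and $J_j(x)+\mu x^2/2$ is convex, where $0\le\mu\le C$. We also allow a feature to be held out, by taking $J_j(0)=0$ and $J_j=\infty$ elsewhere.
\end{itemize}
Let $\partial J_j(x)$ be the subdifferential of $J_j(x)+\mu x^2/2$, shifted by $-\mu x$. A \emph{state} is a triple $s=(\bb,\btau,L)$ with $\tau_j\in\partial J_j(b_j)$ for all $j$, and $L>0$. A point $\bb$ with residual $\br=\y-\X\bb\ne0$ is stationary for \eqref{obj} when $(\bb,\X^T\br/n,\|\br\|_2)$ is a state. We consider only stationary points with $\br\neq0$. For any state, put
\begin{equation}\label{defs}
\bh=\bb-\bbeta,\qquad \ell=(1+\bh^T\bSigma\bh)^{1/2},\qquad
\zeta=\frac{L}{\sqrt n\,\ell},\qquad \bt=\frac{n\btau}{L},\qquad
\bg=\bt+\frac{\sqrt n\,\bSigma\bh}{\ell}.
\end{equation}
Here $\ell$ is the root mean squared error on a new observation, and $\zeta$ is the ratio of its in-sample counterpart to $\ell$.

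\subsection{What do the scores estimate?}
At a stationary point, $t_j=\bx_j^T\br/\|\br\|_2$. If feature $j$ is held out, this is the statistic $T_\lambda$ of \citet{vsw}, divided by $\|\br\|_2/\sqrt n$. The same is true of any feature with $b_j=0$, since $\bb$ remains stationary when that feature is removed.

When $\Sigma_{jj}=1$, the quantity $\varrho_j=-(\bSigma\bh)_j/\ell$ is the correlation between feature $j$ and the prediction error on a new observation. For $b_j=0$, its numerator is the parameter $a_\lambda$ of \citet{vsw}, with the fitted coefficients in place of their population version. Since $g_j=t_j-\sqrt n\varrho_j$, we call $\bg$ the vector of \emph{centered scores}. Our question is whether $N_d(0,\bSigma)$ is a valid reference distribution for $\bg$.

\subsection{The reference problem}
Let $\xi_0\sim N(0,1)$ and $\bxi\sim N_d(0,\bSigma)$ be independent. The \emph{reference problem}, a version of Gordon's auxiliary problem, has the objective
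\begin{equation}\label{ref}
\frac1{2n}\left(\sqrt n\,\ell-\xi_0-\bxi^T\bh\right)_+^2+\sum_{j=1}^dJ_j(b_j).
\end{equation}
At a stationary point where the bracket is positive, we take $L$ to be the bracket and $\btau$ to be minus the gradient of the first term. Differentiating shows that a state $s$ arises in this way if and only if
\begin{equation}\label{Psi}
\Psi(s):=\left(\sqrt n/\ell-L-\bt^T\bh,\ \bg\right)=(\xi_0,\bxi).
\end{equation}
So the centered scores of the reference problem are exactly Gaussian.

Call a state \emph{generic} if, for each $j$, either $b_j$ is interior to a quadratic piece of $J_j$, or $\tau_j$ is interior to $\partial J_j(b_j)$. Almost surely, all stationary points of both problems are generic. Let $\A$ be the set of indices of the first kind, and let $\bD=\mathrm{diag}\{J_j''(b_j):j\in\A\}$. For SCAD and MCP, $\A$ is the support of $\bb$, and the diagonal entries of $\bD$ are $0$ or $-\mu$. With $\bM=\bSigma-\bSigma\bh\bh^T\bSigma/\ell^2$, the Hessians of \eqref{obj} and \eqref{ref} on $\A$ are
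\[
\bH=\bD+\X_\A^T\X_\A/n,\qquad \bH_*=\bD+\bt_\A\bt_\A^T/n+\zeta\bM_\A .
\]
A generic stationary point with a positive definite Hessian is a strict local minimizer. Finally, set
\[
\bH_0=\bD+\zeta\bSigma_\A,\qquad \df_k=\tr\{(\zeta\bSigma_\A\bH_0^{-1})^k\},\quad k=1,2 .
\]

\section{The threshold}\label{sec:main}
We call a generic state \emph{regular} if it satisfies the following conditions, where $\delta>0$ is a constant, depending only on $C$, that is supplied by Theorem~\ref{thm:count}.
\begin{itemize}
\item[({\bf R1})] $\ell\le C$ and $\zeta\ge1/C$.
\item[({\bf R2})] $\bH_0\succeq\bI/C$ and $\bH_*\succeq\bI/C$.
\item[({\bf R3})] $|\zeta-(1-\df_1/n)|\le\delta$.
\end{itemize}
Condition ({\bf R1}) excludes fits that predict very badly or nearly interpolate. Condition ({\bf R2}) concerns the curvature of the reference problem; nothing is assumed about $\bH$. Condition ({\bf R3}) is the relation between training and test error that underlies generalized cross-validation.

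A regular state is \emph{subcritical} if $\df_2\le(1-1/C)n$, and \emph{supercritical} if $\df_2\ge(1+1/C)n$. For a convex penalty we have $\df_2\le\df_1$, and the second case cannot occur. For a Borel set $\cE$ of states, let $N(\cE)$ and $N_*(\cE)$ be the numbers of stationary points of \eqref{obj} and \eqref{ref} with state in $\cE$.

\begin{theorem}\label{thm:count}
There are $\delta,c,C',n_0>0$, depending only on $C$, such that the following holds under {\rm({\bf A1})} and {\rm({\bf A2})}, for all $n\ge n_0$, all $d$ and all $\bbeta$.
\begin{itemize}
\item[(a)] If every generic state in $\cE$ is subcritical, then
\[
\E N(\cE)\le\Lambda(\cE)\,\E N_*(\cE),\qquad
\Lambda(\cE)=\Big(1+\frac{C'}n\Big)\sup_{\cE}\Big(\frac{2n}{n\zeta+\df_1-\df_2}\Big)^{1/2}\le2\sqrt C .
\]
\item[(b)] If every generic state in $\cE$ is supercritical, then $\E N(\cE)\le e^{-cn}\,\E N_*(\cE)$.
\end{itemize}
\end{theorem}

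If $\Psi$ is one-to-one on $\cE$, part (a) gives a conservative reference distribution. For every Borel set $\cR\subseteq\R^d$,
\begin{equation}\label{dom}
\Pr(\text{some stationary point with state in $\cE$ has }\bg\in\cR)\le\Lambda(\cE)\Pr(\bxi\in\cR).
\end{equation}
For example, $\Psi$ is one-to-one on $\{\ell\le\ell_0,\ L\ge L_0\}$ whenever $L_0\lambda_{\min}(\bSigma)>\mu\sqrt n\,\ell_0^3$. To see this, continue $L^2/2$ linearly below $L_0$ in \eqref{ref}. Since $\nabla^2\ell=\bM/\ell\succeq\bSigma/\ell^3$, the resulting objective is strictly convex on the ellipsoid $\{\ell\le\ell_0\}$, and so has at most one stationary point there.

Inequality \eqref{dom} does not say that any such stationary point exists. For this we need the reference problem to have a solution that survives perturbation of its input. We call an open set $\cO$ of states a \emph{branch} of width $a>0$ if the following hold.
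\begin{itemize}
\item[({\bf B1})] $\Psi$ is one-to-one on $\cO$.
\item[({\bf B2})] There is a Borel set $\Omega$ with $\Pr\{(\xi_0,\bxi)\in\Omega\}\ge1/2$, such that $\Psi(\cO)$ contains every point at distance at most $a\sqrt n$ from $\Omega$.
\end{itemize}
A branch is subcritical, or supercritical, if all of its generic states are. These conditions involve only the reference problem. In either case, Gaussian concentration shows that \eqref{ref} has exactly one stationary point in $\cO$ with high probability. The regression behaves differently in the two cases.

\begin{theorem}\label{thm:main}
Assume {\rm({\bf A1})}, {\rm({\bf A2})} and $d\le n^C$, and let $\cO$ be a branch of width $a$. There are $c,n_0>0$, depending only on $C$ and $a$, such that for $n\ge n_0$ the following holds with probability at least $1-e^{-cn}$.
\begin{itemize}
\item[(a)] If $\cO$ is subcritical, then \eqref{obj} has exactly one stationary point $\hat\bb$ with state in $\cO$, and $\hat\bb$ is a strict local minimizer.
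\item[(b)] If $\cO$ is supercritical, then \eqref{obj} has no stationary point with state in $\cO$.
\end{itemize}
\end{theorem}

In case (a), the centered scores $\hat\bg$ of $\hat\bb$ obey \eqref{dom} with $\cE=\cO$.

\subsection{Simultaneous inference}
For the events used in simultaneous inference, the factor $\Lambda$ can be removed asymptotically. We can also pass from the scores to the coefficients. Let $\hat\br$, $\A$ and $\bD$ belong to $\hat\bb$, and let $\hat\zeta$ be the largest root of
\begin{equation}\label{zetahat}
x+\tr\{x\bSigma_\A(\bD+x\bSigma_\A)^{-1}\}/n=1 .
\end{equation}
Define $\tilde\bb=\hat\bb+\bSigma^{-1}\X^T\hat\br/(n\hat\zeta)$. For the lasso, $\hat\zeta=1-|\A|/n$, and $\tilde\bb$ is the debiased estimator studied by \citet{cmw}. Below, $\cR$ ranges over all products of $d$ intervals, and the matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum.

\begin{theorem}\label{thm:clt}
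Consider a sequence of problems as in Theorem~\ref{thm:main}(a), with $C$ and $a$ fixed and $n\to\infty$, in which every coefficient carries the same SCAD or MCP penalty \eqref{pen}.
\begin{itemize}
\item[(a)] If $\lambda\sqrt{\log n}\to0$, then $\sup_\cR|\Pr(\hat\bg\in\cR)-\Pr(\bxi\in\cR)|\to0$.
\item[(b)] If $\lambda\|\bSigma^{-1}\|_\infty\sqrt{\log n}\to0$, then
\[
\sup_\cR\left|\Pr\left\{\frac{n\hat\zeta}{\|\hat\br\|_2}(\tilde\bb-\bbeta)\in\cR\right\}-\Pr(\bSigma^{-1}\bxi\in\cR)\right|\to0 .
\]
\end{itemize}
\end{theorem}

For standardized features, part (a) gives Bonferroni intervals for all the $\varrho_j$ without knowledge of $\bSigma$. When $\bSigma$ is known, part (b) gives $p$-values for the hypotheses $\beta_j=0$, and simultaneous intervals with asymptotically exact coverage, from a single fit.

\section{SCAD and MCP with independent features}\label{sec:iid}
We now make the threshold explicit. Let $\bSigma=\bI$ and $d/n\to\gamma\in(0,\infty)$. Suppose that the empirical law of the $\sqrt n\beta_j$ converges, in the quadratic Wasserstein distance $W_2$, to a law $\Pi$. Use either penalty in \eqref{pen}, with $\mu\ge0$ fixed and $\lambda=\bar\lambda/\sqrt n$ for a fixed $\bar\lambda>0$. Write $\bar J_\mu$ for the same penalty with parameters $(\bar\lambda,\mu)$, and for $\zeta>\mu$ define the thresholding rule
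\[
\eta(u)=\operatorname*{arg\,min}_x\{\zeta(x-u)^2/2+\bar J_\mu(x)\}.
\]
Let $\Theta\sim\Pi$ and $Z\sim N(0,1)$ be independent, and put
\[
V=\{\eta(\Theta+\ell Z)-\Theta\}/\ell,\qquad T=Z-V,\qquad \eta'=\eta'(\Theta+\ell Z).
\]
We write $\langle V,T\rangle=\gamma\E[\eta'VT]$, and similarly for other pairs. The state evolution equations for $(\zeta,\ell)$ are
\begin{equation}\label{se}
\ell^{-2}=1-\gamma\E V^2,\qquad \zeta=1-\gamma\E\eta' .
\end{equation}
A solution $(\zeta_*,\ell_*)$ is \emph{nondegenerate} if $\zeta_*>\mu$ and
\[
\Delta=(1-\langle V,V\rangle)(\zeta_*+\langle T,T\rangle)+\langle V,T\rangle^2>0 .
\]
Let $\cO_\varepsilon$ be the set of states for which $|\zeta-\zeta_*|<\varepsilon$, $|\ell-\ell_*|<\varepsilon$, and the empirical law of the pairs $(\sqrt n\beta_j,g_j)$ is at $W_2$ distance less than $\varepsilon$ from the law of $(\Theta,Z)$. These are the fits that have the predicted errors and whose centered scores look Gaussian.

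\begin{theorem}\label{thm:iid}
In the setting of this section, let $(\zeta_*,\ell_*)$ be a nondegenerate solution of \eqref{se}. For every small enough $\varepsilon>0$ there is $c>0$ such that, for large $n$, the following holds with probability at least $1-e^{-cn}$.
\begin{itemize}
\item[(a)] If $\gamma\E\eta'^2<1$, then \eqref{obj} has exactly one stationary point $\hat\bb_\mu$ with state in $\cO_\varepsilon$, and it is a strict local minimizer.
\item[(b)] If $\gamma\E\eta'^2>1$, then it has none.
\end{itemize}
In case (a), both conclusions of Theorem~\ref{thm:clt} hold for $\hat\bb_\mu$.
\end{theorem}

The equation $\gamma\E\eta'^2=1$ is the de Almeida--Thouless line. Both cases occur. Take $\bbeta=0$ and MCP, parametrized by the threshold $x=\bar\lambda/(\zeta\ell)$ and the slope $\zeta/(\zeta-\mu)=3$, and choose $\gamma$ so that $\gamma\Pr(|Z|>x)=k<1/3$. Then \eqref{se} determines $\zeta$ and $\ell$, and hence $\mu$ and $\bar\lambda$. As $x\to\infty$ we have $\gamma\E V^2\to0$, $\langle V,V\rangle\to0$, $\gamma\E\eta'\to3k$ and $\gamma\E\eta'^2\to9k$. So for large $x$ the solution is nondegenerate, and the threshold is crossed when about $n/9$ features are selected.

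The set $\cO_\varepsilon$ depends on $\bbeta$, so it is natural to ask how $\hat\bb_\mu$ can be recognized from the data. A standard practice is to start at the lasso and increase the concavity gradually \citep{sparsenet}. An idealized form of this procedure arrives at $\hat\bb_\mu$.

\begin{proposition}\label{prop:path}
Suppose that \eqref{se} has a solution that depends continuously on $\mu\in[0,\bar\mu]$, and is nondegenerate with $\gamma\E\eta'^2<1$ throughout. Fix a sufficiently fine grid $0=\mu_0<\dots<\mu_m=\bar\mu$. With probability tending to one, $\hat\bb_{\mu_0}$ is the lasso, and for each $i$, $\hat\bb_{\mu_{i+1}}$ is the stationary point for $\mu_{i+1}$ that is nearest to $\hat\bb_{\mu_i}$.
\end{proposition}

\section{Discussion}\label{sec:disc}
We have seen that, along a regular branch, the Gaussian reference distribution does not require a convex penalty or a correct model. It requires $\df_2<n$. With independent features, a selected coefficient contributes $\{\zeta/(\zeta-\mu)\}^2$ to $\df_2$ if it lies on the concave part of the penalty, and $1$ otherwise. Concavity therefore limits the size of the models to which the theory applies.

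Several restrictions remain. The features are random and Gaussian, whereas \citet{vsw} treat a fixed design. Theorems~\ref{thm:count}--\ref{thm:clt} allow correlated features, but we have derived the existence of a branch from scalar equations only for independent ones. Conditions ({\bf R1})--({\bf R3}) involve the unknown $\bbeta$, so outside the setting of Proposition~\ref{prop:path} we do not certify that the output of a given algorithm lies on the branch. Finally, we have not treated the critical case $\df_2\approx n$, and we do not know what reference distribution applies to the local minimizers that exist beyond the threshold.

\appendix
\section{Appendix: Technical Proofs}
We first compute the expected density of stationary points in both problems. We then prove four further lemmas, and finally the results of the main text.

Throughout, $n$ is large and $\nu=n-1$. The positive constants $c$ and $C'$ may change from line to line. They depend only on $C$, and from Lemma~\ref{lem:transfer} onward also on $a$. Besides the area formula, Gaussian concentration and the Brouwer degree, we use three published facts.
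\begin{itemize}
\item[({\bf F1})] \citep{gordon} Let $\bG\in\R^{m\times k}$, $\bv\in\R^m$ and $\bv'\in\R^k$ have independent standard normal entries. If $\psi$ is continuous on a compact subset $S$ of the unit sphere, then
$\E\min_{\bu\in S}\{\|\bG\bu\|_2+\psi(\bu)\}\ge\E\min_{\bu\in S}\{\|\bv\|_2-\bu^T\bv'+\psi(\bu)\}$.
\item[({\bf F2})] \citep{pisier} If a function $f$ of a standard Gaussian vector and its weak gradient are integrable, then $\E|f-\E f|\le\sqrt{\pi/2}\,\E\|\nabla f\|_2$.
\item[({\bf F3})] \citep[Nazarov's inequality;][]{cck} If a centered Gaussian vector in $\R^d$ has all variances at least $1/C$, then moving each face of a rectangle by at most $\varepsilon$ changes its probability by at most $C'\varepsilon\sqrt{\log(2d)}$.
\end{itemize}

We use $(\bw,L)\in\R^d\times(0,\infty)$ as coordinates for states, where $\bw=\btau+(1+\mu)\bb$, and write $\dd s=\dd\bw\,\dd L$. By ({\bf A2}), $b_j$ is a piecewise linear, $1$-Lipschitz function of $w_j$, namely the proximal map of $J_j(x)+\mu x^2/2$. The non-generic states form a null set. At a generic state, $\bP=\partial\bb/\partial\bw$ is diagonal, with $P_{jj}=1/(1+\mu+D_{jj})$ on $\A$ and zero elsewhere, and $\partial\btau/\partial\bw=\bQ:=\bI-(1+\mu)\bP$. Thus, for any $d\times d$ matrix $\bA$,
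\begin{equation}\label{block}
\det(\bQ+\bA\bP)=\det\bP_\A\,\det(\bD+\bA_\A).
\end{equation}
For real $z$, define
\[
\Psi_z(s)=(-L-\bt^T\bh,\ \bt)+z\sqrt n\,(1,\bSigma\bh)/\ell .
\]
Then $\Psi_1=\Psi$, and $\|\Psi_z-\Psi\|_2\le|z-1|\sqrt{Cn}$. Let $\phi$ be the density of $(\xi_0,\bxi)$, and set
\[
\bB=\bD+\bt_\A\bt_\A^T/n,\qquad
\omega(s)=\phi\{\Psi_0(s)\}(n/L)^d\det\bP_\A,\qquad
\kappa_n=|S^{n-1}|\,(n/2\pi)^{\nu/2},
\]
where $|S^{n-1}|$ is the area of the unit sphere in $\R^n$.

\begin{lemma}\label{lem:kr}
The solutions of $\Psi_z(s)=(\xi_0,\bxi)$ have expected density
\[
q_z(s)=\omega(s)\,e^{nz\zeta-nz^2/2}\,|\det(\bB+z\zeta\bM_\A)|,
\]
and the Jacobian of $\Psi_z$ has the sign of this determinant, up to a fixed sign. For Borel $f\ge0$, summing over the stationary points of \eqref{obj},
\begin{equation}\label{kr}
\E\sum f(s,\X^T\X)=\int\kappa_n\,\omega(s)\,\zeta^\nu\;\E_s\big[f(s,\bt\bt^T+\Y^T\Y)\,|\det\bH|\big]\,\dd s .
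\end{equation}
Under $\E_s$, the matrix $\Y$ has $\nu$ independent $N_d(0,\bM)$ rows, and $\bH=\bB+\Y_\A^T\Y_\A/n$.
\end{lemma}

\begin{proof}
Write $\Psi_z=(x_0,\bx)$, so that $x_0=z\sqrt n\,\ell-L-\bh^T\bx$. Then
\[
\dd\bx=(n/L)(\bQ+z\zeta\bM\bP)\,\dd\bw-\bt\,\dd L/L,\qquad
\dd x_0+\bh^T\dd\bx=-\dd L-\bt^T\bP\,\dd\bw .
\]
Eliminating $\dd L$ and using \eqref{block}, the Jacobian is $\pm(n/L)^d\det\bP_\A\det(\bB+z\zeta\bM_\A)$. Expanding the square in $\phi$ gives $\phi(\Psi_z)=\phi(\Psi_0)e^{nz\zeta-nz^2/2}$. The area formula now gives $q_z$.

For the regression, cover $\R^n\setminus\{0\}$ by the complements of two opposite rays. On each, choose smoothly an orthonormal basis $\bU=\bU(\br)\in\R^{n\times\nu}$ of $\br^\perp$. With $L=\|\br\|_2$ and $\bu=\br/L$, define the locally Lipschitz map
\[
\Phi(\bw,\br,\Y)=(\X,\beps),\qquad \X=\bu\bt^T+\bU\Y,\qquad \beps=\br+\X\bh .
\]
The preimages of a data set are exactly its stationary points with $\br$ in the chart. Differentiating $\X^T\br=n\btau$ and the formula for $\beps$ gives
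\begin{equation}\label{diff}
L\,\dd\X^T\bu=n\bQ\,\dd\bw-\X^T\dd\br,\qquad
\dd\beps-\dd\X\,\bh=\dd\br+\X\bP\,\dd\bw .
\end{equation}
The remaining coordinates $\bU^T\dd\X$ equal $\dd\Y$ plus terms in $\dd\br$. Hence
\[
\det\nabla\Phi=\pm L^{-d}\det(n\bQ+\X^T\X\bP)=\pm(n/L)^d\det\bP_\A\det\bH,
\]
with a sign that is constant on each chart.

To evaluate the density of the data at $\Phi(\bw,\br,\Y)$, rotate the rows of $[\beps,\X]$ by $[\bu,\bU]^T$. The first row becomes $(L+\bt^T\bh,\bt)$, with density $\phi(\Psi_0)$. Each other row has the form $(\bv^T\bh,\bv)$, where $\bv$ is a row of $\Y$. Since $\bM^{-1}=\bSigma^{-1}+\bh\bh^T$ and $\det\bM=\det\bSigma/\ell^2$, its density is $(\sqrt{2\pi}\,\ell)^{-1}$ times the $N_d(0,\bM)$ density at $\bv$. Applying the area formula with a partition of unity in $\br$, and integrating $\br$ in polar coordinates, gives \eqref{kr}.
\end{proof}

Write $q=q_1$, and define the \emph{signed density} $p(s)=\kappa_n\omega(s)\zeta^\nu\E_s\det\bH$. At a regular state, let $\theta_i>0$ be the eigenvalues of $\zeta\bM_\A\bH_*^{-1}$, and define
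\[
\Gamma_s(z)=e^{n\zeta(z-1)}\,\frac{\det(\bB+z\zeta\bM_\A)}{\det\bH_*}
=e^{n\zeta(z-1)}\prod_i\{1+\theta_i(z-1)\}.
\]
The matrices $\zeta\bM_\A\bH_*^{-1}$ and $\zeta\bSigma_\A\bH_0^{-1}$ have bounded norm, and their difference has rank at most three. So $\theta_i\le C'$, and $\sum_i\theta_i^k=\df_k+O(1)$ for $k=1,2$. By ({\bf R3}), $\zeta\le2$ and $\sum_i\theta_i\le3n$. Consequently $|\Gamma_s(z)|\le e^{5n|z-1|}$ for all complex $z$, and for real $z$ near $1$,
\begin{equation}\label{qz}
q_z(s)=q(s)\,\Gamma_s(z)\,e^{-n(z^2-1)/2}.
\end{equation}
For $z>0$ at which all factors of $\Gamma_s$ are positive, put
\[
\theta_i(z)=\frac{z\theta_i}{1+\theta_i(z-1)},\quad
m(z)=\frac{z\Gamma_s'(z)}{\Gamma_s(z)}=nz\zeta+\sum_i\theta_i(z),\quad
v(z)=zm'(z)=m(z)-\sum_i\theta_i(z)^2 .
\]
For real $\theta$ and $\alpha$ we have $|1+\theta(e^{i\alpha}-1)|^2=1-2\theta(1-\theta)(1-\cos\alpha)$. Applying $1+x\le e^x$ to each factor gives
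\begin{equation}\label{modulus}
|\Gamma_s(ze^{i\alpha})|\le\Gamma_s(z)\exp\{-v(z)(1-\cos\alpha)\}.
\end{equation}
Since $v(1)\approx n-\df_2$, the threshold is the point at which this exponent changes sign.

\begin{lemma}\label{lem:coef}
At a regular state, $p(s)/q(s)$ is $K_n$ times the coefficient of $z^\nu$ in $\Gamma_s$, where $K_n=\sqrt{4\pi n}\,\{1+O(1/n)\}$. If $\delta$ is small enough, the following also hold.
\begin{itemize}
\item[(a)] At a subcritical state, $v(z)\ge cn$ for $|z-1|\le c$, and
\[
\frac{|p(s)|}{q(s)}\le\min\left\{\Big(1+\frac{C'}n\Big)\Big(\frac{2n}{n\zeta+\df_1-\df_2}\Big)^{1/2},\ \ C'e^{-|n\zeta+\df_1-n|/\sqrt n}\right\}.
\]
\item[(b)] At a supercritical state, $|p(s)|\le e^{-cn}q(s)$.
\item[(c)] In both cases there is $z_0\in[1/2,2]$ with $0<\theta_i(z_0)\le C'$ for all $i$, and $m(z_0)\le(1-c)n$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\bv\sim N(0,\bM_\A)$, then for any matrix $\bA$,
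\[
\E\det(\bA+x\bM_\A+\bv\bv^T/n)=(1+n^{-1}\partial_x)\det(\bA+x\bM_\A),
\]
an identity familiar from \citet{mss}. Applying it to each row of $\Y$ gives
\[
\E_s\det\bH=n^{-\nu}\,\partial_x^\nu\{e^{nx}\det(\bB+x\bM_\A)\}\big|_{x=0}.
\]
Substituting $x=z\zeta$ proves the first claim, with $K_n=\kappa_ne^{n/2}\nu!/n^\nu$. The expansion of $K_n$ is Stirling's formula.

Suppose that $\delta\le1/(8C)$. By ({\bf R3}), $|m(1)-\nu|\le2\delta n$ for large $n$. Thus $v(1)\ge5n/(8C)$ at a subcritical state, and $v(1)\le-5n/(8C)$ at a supercritical one. Near $z=1$ we have $0<\theta_i(z)\le2\theta_i$ and $|v'(z)|\le C'n$. So there is $\varepsilon_0\in(0,1/2]$, depending only on $C$, such that these bounds hold and $|v(z)|\ge n/(2C)$ when $|\log z|\le\varepsilon_0$. We now fix $\delta=\varepsilon_0/(16C)$. Take $z_0=e^{-\varepsilon_0}$ in the subcritical case and $z_0=e^{\varepsilon_0}$ in the supercritical case. Then $m(z_0)\le m(1)-\varepsilon_0n/(2C)\le\nu-\varepsilon_0n/(4C)$, which proves (c).

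By Cauchy's formula and \eqref{modulus},
\begin{equation}\label{cauchy}
\frac{|p(s)|}{q(s)}\le K_n\,\Gamma_s(z)z^{-\nu}\,\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(z)(1-\cos\alpha)}\,\dd\alpha .
\end{equation}
For large positive $v$, the normalized integral is $(2\pi v)^{-1/2}\{1+O(1/v)\}$. Taking $z=1$ gives the first bound in (a). At $z=e^{\pm1/\sqrt n}$ we have $\log\{\Gamma_s(z)z^{-\nu}\}=\pm\{m(1)-\nu\}/\sqrt n+O(1)$, which gives the second.

At a supercritical state, let $z_1$ be the smallest zero of $v$ on $[1,\infty)$. It exists because $v(z)\to\infty$, and it exceeds $z_0$. Since $m$ decreases on $[1,z_1]$ and $m(z_0)\le\nu$,
\[
\log\{\Gamma_s(z_1)z_1^{-\nu}\}=\int_1^{z_1}\{m(z)-\nu\}\frac{\dd z}z
\le\int_0^{\varepsilon_0}\Big(2\delta n-\frac{nx}{2C}\Big)\dd x=-\frac{\varepsilon_0^2n}{8C}.
\]
Using \eqref{cauchy} at $z_1$ proves (b).
\end{proof}

The next lemma shows that the sign of $\det\bH$ hardly matters, on either side of the threshold.

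\begin{lemma}\label{lem:hess}
At a subcritical or supercritical state, $\Pr_s(\bH\succeq c\bI)\ge1-e^{-cn}$, and
\begin{equation}\label{L2}
\big(\E_s[(\det\bH)^2(1+\|\bH^{-1}\|)^2]\big)^{1/2}\le C'\,\E_s\det\bH .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\A\neq\emptyset$. Write $\Y_\A=\bG\bM_\A^{1/2}$, with $\bG$ standard Gaussian, and note that $\bM\succeq\bSigma/\ell^2\succeq c\bI$. With $z_0$ from Lemma~\ref{lem:coef}(c) and $x=z_0\zeta$,
\[
\bM_\A^{-1/2}\bH\bM_\A^{-1/2}=\bG^T\bG/n+\bR-x\bI,
\]
where $\bR$ has eigenvalues $x/\theta_i(z_0)\ge c$. Put $k=\tr\bR^{-1}$. Then $x(n+k)=m(z_0)\le(1-c_0)n$ for a constant $c_0>0$. In particular, $c\le x\le1-c_0$. It therefore suffices to bound the quadratic form on the set $S$ of unit vectors with $\bu^T\bR\bu\le1$.

Apply ({\bf F1}) with $\psi(\bu)=(k\,\bu^T\bR\bu)^{1/2}$. On $S$ we have $\bu^T\bv'-\psi(\bu)\le(\|\bR^{-1/2}\bv'\|_2-\sqrt k)_+$, which has bounded mean by Gaussian concentration. So $\min_S\{\|\bG\bu\|_2+\psi(\bu)\}$ has mean at least $\sqrt n-C'$. This minimum is $1$-Lipschitz in $\bG$, so it exceeds $\{(1-c_0/2)n\}^{1/2}$ with probability at least $1-e^{-cn}$. On that event, the Cauchy--Schwarz inequality gives, for $\bu\in S$,
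\[
\|\bG\bu\|_2^2/n+\bu^T\bR\bu\ \ge\ \frac{\{\|\bG\bu\|_2+\psi(\bu)\}^2}{n+k}\ \ge\ \frac{1-c_0/2}{1-c_0}\,x\ \ge\ x+c .
\]
This proves that $\bH\succeq c_1\bI$ with probability at least $1-e^{-cn}$, for a constant $c_1>0$.

For \eqref{L2} we use concentration of a regularized log-determinant, as in \citet{gz} and \citet{bbm}. Let $f(u)=\log|u|$ for $|u|\ge c_1$, and $f(u)=\log\{(u^2+c_1^2)/(2c_1)\}$ otherwise. Then $f$ is continuously differentiable, $|f'(u)|\le C'/(1+|u|)$, and $e^{f(u)}\ge\max(|u|,c_1/2)$. Thus $F=\tr f(\bH)$ satisfies
\[
|\det\bH|\,(1+\|\bH^{-1}\|)\le C'e^F,\qquad\text{and}\qquad \det\bH=e^F\ \text{ when }\bH\succeq c_1\bI .
\]
The gradient of $F$ in $\bG$ is $(2/n)\Y_\A f'(\bH)\bM_\A^{1/2}$. Since $\bH_*\succ0$, we have $\Y_\A^T\Y_\A/n=\bH-\bB\preceq\bH+2C\bI$, and so $\|\Y_\A f'(\bH)\|^2\le C'n$. The gradient has rank at most $\nu$, so its Frobenius norm is at most $C'$. If $F_0$ is a median of $F$, Gaussian concentration gives $\E_se^{2F}\le C'e^{2F_0}$. Finally, splitting on the event $\bH\succeq c_1\bI$ and using the Cauchy--Schwarz inequality,
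\[
\E_s\det\bH\ge e^{F_0}/4-C'e^{F_0}e^{-cn}\ge e^{F_0}/5 . \qedhere
\]
\end{proof}

By Lemmas~\ref{lem:kr} and \ref{lem:hess}, and the Cauchy--Schwarz inequality, the following holds on subcritical and supercritical states:
\begin{equation}\label{unsigned}
\begin{gathered}
\text{stationary points of \eqref{obj} have expected density }\{1+O(e^{-cn})\}\,p(s),\\
\text{and those with }\bH\not\succ0\text{ have expected density at most }e^{-cn}p(s).
\end{gathered}
\end{equation}

For the next two lemmas, let $\cO$ be a subcritical branch and let $d\le n^C$. Intersect $\Omega$ with the ball of radius $2\{C(d+1)\}^{1/2}$, which leaves it with probability at least $1/4$. Let $\rho(\cdot)$ denote the distance to this set, divided by $a\sqrt n$. Define $\chi(s)=\min[1,\,2\{1-\rho(\Psi(s))\}_+]$ on $\cO$, and $\chi=0$ elsewhere. By invariance of domain, $\Psi$ is a homeomorphism from $\cO$ onto its image. So by ({\bf B2}), $\chi$ is Lipschitz with compact support in $\cO$. By ({\bf B1}) and Gaussian concentration,
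\begin{equation}\label{shell}
\int_\cO q\,\dd s\le1,\qquad \int_{\cO\cap\{\rho\circ\Psi\ge1/8\}}q\,\dd s\le\Pr\{\rho(\xi_0,\bxi)\ge1/8\}\le e^{-cn}.
\end{equation}

\begin{lemma}\label{lem:transfer}
Consider a sequence of such branches with $n\to\infty$. For fixed real $x$ and $z=e^{x/\sqrt n}$, with probability tending to one, the equation $\Psi_z(s)=(\xi_0,\bxi)$ has exactly one solution $s_z$ with $\chi(s_z)>0$. Let $f_n$ be Borel functions of the state with values in $[0,1]$, and let $\pi_n\in[0,1]$. If $\E f_n(s_z)-\pi_n\to0$ for every real $x$, then $\int\chi f_np\,\dd s-\pi_n\to0$.
\end{lemma}

\begin{proof}
For bounded $x$ we have $\|\Psi_z-\Psi\|_2=O(1)$. Suppose that $\rho(\xi_0,\bxi)\le1/4$. Then every solution in the support of $\chi$ has $\chi=1$, and so does not lie on the boundary of $\{\chi>0\}$. The same is true for all values between $1$ and $z$. The degree of $\Psi_z$ on $\{\chi>0\}$ at $(\xi_0,\bxi)$ therefore equals that of the homeomorphism $\Psi$, which is $\pm1$. By ({\bf R2}) and Lemma~\ref{lem:kr}, the Jacobian of $\Psi_z$ has constant sign. So there is almost surely exactly one solution.

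If instead $\rho(\xi_0,\bxi)>1/4$, then every solution has $\rho\circ\Psi\ge1/8$. By \eqref{qz} and \eqref{shell}, the expected number of such solutions in $\cO$ is at most $e^{C'|x|\sqrt n-cn}$. It follows that the entire function
\[
G_f(z)=e^{-n(z^2-1)/2}\int\chi\, f\,q\,\Gamma_s(z)\,\dd s
\]
satisfies $G_{f_n}(z)=\E f_n(s_z)+o(1)$ and $G_1(z)=1+o(1)$, uniformly for bounded real $x$.

Now let $x$ be complex and bounded. By \eqref{modulus} and Lemma~\ref{lem:coef}(a), $|\Gamma_s(z)|\le\Gamma_s(|z|)$. Hence
\[
|G_{f_n}(z)|\le G_1(|z|)\,e^{n(\operatorname{Im}z)^2}=O(1).
\]
By Vitali's theorem, $G_{f_n}(e^{x/\sqrt n})-\pi_n\to0$ for every complex $x$. By Lemma~\ref{lem:coef} and Cauchy's formula,
\[
\int\chi f_np\,\dd s=\frac{K_n}{2\pi}\int_{-\pi}^{\pi}\exp\{-i\nu\alpha+n(e^{2i\alpha}-1)/2\}\,G_{f_n}(e^{i\alpha})\,\dd\alpha .
\]
Put $\alpha=u/\sqrt n$. For fixed $u$ the integrand is $e^{-u^2}\pi_n+o(1)$, and by \eqref{modulus} it is bounded by $e^{-cu^2}$ in absolute value. Since $K_n/(2\pi\sqrt n)\to\pi^{-1/2}$, dominated convergence completes the proof.
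\end{proof}

\begin{lemma}\label{lem:conc}
Let $\cN=\sum\operatorname{sign}(\det\bH)\,\chi(s)$, summed over the stationary points of \eqref{obj}. Then $\E|\cN-\E\cN|\le e^{-cn}$.
\end{lemma}

\begin{proof}
By \eqref{unsigned} and Lemma~\ref{lem:coef}(a), $\cN$ is integrable. A generic stationary point with $\det\bH\ne0$ moves smoothly with the data $(\X,\beps)$. Let $\dot\chi$ be the resulting gradient of $\chi(s)$ with respect to the data. We claim that $\cN$ has weak gradient
\begin{equation}\label{weak}
\nabla\cN=\sum\operatorname{sign}(\det\bH)\,\dot\chi .
\end{equation}
Multiplying $\chi$ by a partition of unity in $\br$, we may work in one chart of the map $\Phi$ from Lemma~\ref{lem:kr}. Orient the chart so that $\det\nabla\Phi$ has the sign of $\det\bH$. Let $\bv$ be a smooth vector field on the data space with compact support. Piola's identity states that
\[
\operatorname{div}\{\operatorname{adj}(\nabla\Phi)\,\bv\circ\Phi\}=\det\nabla\Phi\cdot(\operatorname{div}\bv)\circ\Phi ,
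\]
and by mollification it holds weakly for locally Lipschitz $\Phi$. The product of $\chi$ and $\bv\circ\Phi$ has compact support, because $\|\Y\|\le\|\X\|$. So the area formula gives
\[
\int\cN\operatorname{div}\bv=\int\chi\,\det\nabla\Phi\cdot(\operatorname{div}\bv)\circ\Phi=-\int\nabla\chi^T\operatorname{adj}(\nabla\Phi)\,\bv\circ\Phi .
\]
At a subcritical state, $\det\bH$ is a polynomial in $\Y$ that is not identically zero, by Lemma~\ref{lem:hess}. Thus $\operatorname{adj}(\nabla\Phi)=\det\nabla\Phi\,(\nabla\Phi)^{-1}$ almost everywhere on the support of $\chi$. A second use of the area formula proves \eqref{weak}.

We next bound $\dot\chi$. Eliminating $\dd\br$ from \eqref{diff} gives
\[
(\bQ+\X^T\X\bP/n)\,\dd\bw=\{\dd\X^T\br+\X^T(\dd\beps-\dd\X\,\bh)\}/n .
\]
If $(\bQ+\X^T\X\bP/n)\bx=\bx'$, then $(\bP\bx)_\A=\bH^{-1}\bx'_\A$ and $\bx=\bx'+\{(1+\mu)\bI-\X^T\X/n\}\bP\bx$. So the inverse of this matrix has norm at most $1+(1+\mu+\|\X\|^2/n)\|\bH^{-1}\|$. On the support of $\chi$, the quantities $\|\bh\|_2$, $\|\bt\|_2$, $L$, $1/L$ and $\|\nabla\Psi\|$ are at most $n^{C'}$. Also $\nabla\chi=0$ almost everywhere on $\{\chi=0\}$ and on $\{\chi=1\}$. Therefore
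\[
\|\dot\chi\|_2\le n^{C'}(1+\|\X\|)^{C'}(1+\|\bH^{-1}\|)\,1\{0<\chi<1\}.
\]
Under $\E_s$, every fixed moment of $\|\X\|\le\|\bt\|_2+\|\Y\|$ is polynomial in $n$. By \eqref{kr}, the Cauchy--Schwarz inequality, \eqref{L2}, Lemma~\ref{lem:coef}(a) and \eqref{shell},
\[
\E\|\nabla\cN\|_2\le n^{C'}\int_{\{0<\chi<1\}}p\,\dd s\le e^{-cn}.
\]
The data are Gaussian with covariance at most $C\bI$, so ({\bf F2}) gives the result.
\end{proof}

We can now prove the results of the main text.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By \eqref{Psi} and Lemma~\ref{lem:kr}, $\E N_*(\cE)=\int_\cE q\,\dd s$. Both parts follow from \eqref{unsigned} and Lemma~\ref{lem:coef}. The bound $\Lambda\le2\sqrt C$ holds because $n\zeta+\df_1-\df_2\ge(1/C-\delta)n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) follows from Theorem~\ref{thm:count}(b), since $N_*(\cO)\le1$.

For part (a), apply Lemma~\ref{lem:transfer} with $f_n=1$. It shows that $\E\cN=\int\chi p\,\dd s\to1$ along every sequence of problems with the same $C$ and $a$, and hence uniformly. By Lemma~\ref{lem:conc} and Markov's inequality, $|\cN-1|<1/2$ with probability at least $1-e^{-cn}$. By \eqref{unsigned}, Lemma~\ref{lem:coef}(a) and \eqref{shell}, with probability at least $1-e^{-cn}$ every stationary point in $\cO$ is generic and has $\chi=1$ and $\bH\succ0$. When both events occur, $\cN=N(\cO)$ is an integer, so it equals $1$.
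\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $\bA=\bI$ in case (a) and $\bA=\bSigma^{-1}$ in case (b). For both penalties $\|\btau\|_\infty\le\lambda$. On $\cO$ we have $L\ge\sqrt n/C$, and so
\begin{equation}\label{deloc}
\|\bA\bt\|_\infty/\sqrt n\le C\lambda\|\bA\|_\infty=o(1/\sqrt{\log n}).
\end{equation}
Let $\cR_n$ be any sequence of rectangles, and take $f_n=1\{\bA\bg\in\cR_n\}$ and $\pi_n=\Pr(\bA\bxi\in\cR_n)$. At the state $s_z$ of Lemma~\ref{lem:transfer}, we have $\bg=\bxi+(1/z-1)(\bxi-\bt)$. By \eqref{deloc}, $\|\bA(\bg-\bxi)\|_\infty=o_p(1/\sqrt{\log n})$. So ({\bf F3}) gives $\E f_n(s_z)-\pi_n\to0$, and the lemma gives $\int\chi f_np\,\dd s-\pi_n\to0$.

By \eqref{unsigned} and \eqref{shell}, this integral differs by $o(1)$ from the expected number of stationary points in $\cO$ with $\bA\bg\in\cR_n$. In particular $\E N(\cO)\to1$. Since also $\Pr\{N(\cO)=1\}\to1$, that expected number is $\Pr(\bA\hat\bg\in\cR_n)+o(1)$. This proves (a), and the analogous statement for $\bSigma^{-1}\hat\bg$ in case (b).

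It remains to replace $\zeta$ by $\hat\zeta$. Let $\psi(x)$ be the left side of \eqref{zetahat}. The second bound in Lemma~\ref{lem:coef}(a) gives $\psi(\zeta)=1+O_p(n^{-1/2})$. Moreover $\zeta\psi'(\zeta)=\zeta+(\df_1-\df_2)/n\ge c$, and by ({\bf R2}), $\psi''$ is bounded in a fixed neighborhood of $\zeta$. So $\psi-1$ has a root within $O_p(n^{-1/2})$ of $\zeta$, at which $\psi'>0$. Since $\bD\preceq0$, the function $\psi$ is convex to the right of this root, which is therefore $\hat\zeta$. By \eqref{defs},
\[
\frac{n\hat\zeta}{\|\hat\br\|_2}(\tilde\bb-\bbeta)=\bSigma^{-1}\hat\bg+(\hat\zeta/\zeta-1)\,\bSigma^{-1}(\hat\bg-\bt).
\]
By \eqref{dom} and \eqref{deloc}, the last term is $o_p(1/\sqrt{\log n})$ in the maximum norm. Another use of ({\bf F3}) proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
We show that $\cO_\varepsilon$, which is open, is a subcritical or supercritical branch. Given $(\xi_0,\bxi)$ and $(\zeta,\ell)$, define $V_j$, $T_j$ and $\eta_j'$ as in Section~\ref{sec:iid}, with $(\sqrt n\beta_j,\xi_j)$ in place of $(\Theta,Z)$. At a kink, $\eta_j'$ may be either one-sided derivative. Write $\langle V,T\rangle_n=n^{-1}\sum_j\eta_j'V_jT_j$, and similarly for other pairs.

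All averages below have summands that grow at most quadratically, and that are continuous off a set of limiting probability zero. They therefore converge to their population versions along any sequence with $n\to\infty$, $(\zeta,\ell)\to(\zeta_*,\ell_*)$, and the empirical law of $(\sqrt n\beta_j,\xi_j)$ tending to that of $(\Theta,Z)$ in $W_2$. So, for small $\varepsilon$ and large $n$, they are as close to these versions as we wish whenever the three inequalities defining $\cO_\varepsilon$ hold.

By \eqref{defs} and the definition of $\eta$, a state with $\zeta>\mu$ and $\Psi(s)=(\xi_0,\bxi)$ has $\sqrt n\,h_j=\ell V_j$ and $t_j=T_j$. Such states correspond one-to-one to the zeros $(\zeta,\ell)$ of $F=(F_1,F_2)$, where
\[
2F_1=\ell^2-1-\frac1n\sum_j(\ell V_j)^2,\qquad
F_2=\zeta\ell-\ell+\frac1n\sum_j\xi_j\,\ell V_j+\frac{\xi_0}{\sqrt n}.
\]
With $x_1=\log\ell$ and $x_2=\log(\zeta\ell)$, we have $\dd(\ell V_j)=\ell\eta_j'(V_j\,\dd x_1+T_j\,\dd x_2)$. Thus, almost everywhere,
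\begin{align*}
\dd F_1/\ell^2&=(1-\langle V,V\rangle_n)\,\dd x_1-\langle V,T\rangle_n\,\dd x_2,\\
\dd F_1/\ell^2+\dd F_2/\ell&=\langle V,T\rangle_n\,\dd x_1+(\zeta+\langle T,T\rangle_n)\,\dd x_2 .
\end{align*}
The determinant of this system tends to $\Delta>0$. So the Jacobian of $F$ in $(\zeta,\ell)$ is uniformly close to a fixed invertible matrix $\bA$, and $\mathrm{id}-\bA^{-1}F$ is $1/2$-Lipschitz on the square $|\zeta-\zeta_*|<\varepsilon$, $|\ell-\ell_*|<\varepsilon$. Hence $F$ has at most one zero there, which is ({\bf B1}).

By \eqref{se} and Stein's identity $\E ZV=\E\eta'$, the vector $F(\zeta_*,\ell_*)$ is small when $|\xi_0|/\sqrt n$ and the $W_2$ distance are both below a small $\varepsilon'<\varepsilon$. The contraction principle then gives a zero in the square. With probability tending to one, both quantities are below $\varepsilon'/2$. Moving $(\xi_0,\bxi)$ by $a\sqrt n$ changes them by $O(a)$. This gives ({\bf B2}) for a small $a$.

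At a generic state in $\cO_\varepsilon$, we have $\bH_0\succeq(\zeta-\mu)\bI$ and $\zeta\bH_0^{-1}=\mathrm{diag}(\eta_j':j\in\A)$. So $\df_k/n$ is close to $\gamma\E\eta'^k$. Put $\bH_1=\bH_0+\bt_\A\bt_\A^T/n$, so that $\bH_*=\bH_1-\zeta\bh_\A\bh_\A^T/\ell^2$. By the Sherman--Morrison formula,
\[
\frac{\zeta}{\ell^2}\,\bh_\A^T\bH_1^{-1}\bh_\A=\langle V,V\rangle_n-\frac{\langle V,T\rangle_n^2}{\zeta+\langle T,T\rangle_n}.
\]
Since $\Delta>0$, this is at most $1-c$, and hence $\bH_*\succeq c\bH_1$. Thus ({\bf R1}), ({\bf R2}) and the required bound on $\df_2$ hold with a constant $C$ that does not depend on $\varepsilon$. By \eqref{se}, ({\bf R3}) holds once $\varepsilon$ is small. Theorems~\ref{thm:main} and \ref{thm:clt} now apply.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
The lasso almost surely has a single stationary point \citep{tibshirani}, which must be $\hat\bb_0$. The convergence argument in the previous proof remains valid if $\mu$ also varies along the sequence. So we can choose one $C$ and one $\varepsilon$ for the whole path, and the constants below do not depend on $\mu$. Fix $\mu$. With probability tending to one, $\|\X\|\le C'\sqrt n$ and the state of $\hat\bb_\mu$ lies in $\cO_{\varepsilon'}$, for any fixed $\varepsilon'\le\varepsilon/2$.

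For a set $S$ of at most $\delta'n$ features, let $\bH^S$ be the matrix obtained from $\bH$ by adding $S$ to $\A$ and setting $D_{jj}=-\mu$ on $S$. If $\delta'$ and $\varepsilon'$ are small, this modification changes the averages in the previous proof very little, by uniform integrability. So the inequalities defining a subcritical state continue to hold. The first claim of Lemma~\ref{lem:hess} uses only these inequalities, and so $\Pr_s(\bH^S\not\succeq c\bI)\le e^{-cn}$. For small $\delta'$, a union bound, \eqref{kr} and \eqref{L2} show that, with probability tending to one, $\bH^S\succeq c\bI$ at $\hat\bb_\mu$ for all such $S$.

Hold $\zeta$ at its value for $\hat\bb_\mu$, apply $\eta$ coordinatewise, and define
\[
F(\bu)=\zeta\{\bu-\eta(\bu)\}-\X^T\{\y-\X\eta(\bu)/\sqrt n\}/\sqrt n .
\]
Then $F(\hat\bu)=0$ at $\hat\bu=\sqrt n\bbeta+\ell\hat\bg$. The function $\eta$ has at most six kinks, and $\Theta+\ell_*Z$ has a bounded density. So for small $k$ and $\varepsilon'$, at most $\delta'n/3$ coordinates of $\hat\bu$ lie within $k$ of a kink.

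Let $\bu$ and $\bu'$ lie in the ball of radius $k(\delta'n/3)^{1/2}$ about $\hat\bu$. Then
\[
F(\bu)-F(\bu')=\{\zeta(\bI-\bar\bP)+\X^T\X\bar\bP/n\}(\bu-\bu'),
\]
where the diagonal matrix $\bar\bP$ holds the secant slopes of $\eta$. These lie in $[0,\zeta/(\zeta-\mu)]$, and equal $\eta'(\hat u_j)$ outside a set $S$ of size at most $\delta'n$. On the support of $\bar\bP$, the matrix $\zeta(\bar\bP^{-1}-\bI)+\X^T\X/n$ therefore dominates a principal submatrix of $\bH^S$. Inverting as in Lemma~\ref{lem:conc} gives $\|F(\bu)-F(\bu')\|_2\ge c\|\bu-\bu'\|_2$. By invariance of domain, $F$ has a Lipschitz inverse on a ball of radius $c\sqrt n$ about zero.

The point $\eta(\bu)/\sqrt n$ is stationary for concavity $\mu'$ if $F(\bu)=(\bar J_\mu-\bar J_{\mu'})'(\eta(\bu))$. By \eqref{pen}, the right side is continuous and has norm at most $|\mu-\mu'|\,\|\eta(\bu)\|_2\le C'|\mu-\mu'|\sqrt n$. For small $|\mu-\mu'|$, Brouwer's theorem gives a stationary point for $\mu'$ within $C'|\mu-\mu'|$ of $\hat\bb_\mu$.

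Near $\hat\bb_\mu$, the quantities $\ell$, $\zeta$ and $\bg/\sqrt n$ are $C'$-Lipschitz functions of $\bb$. So, if $|\mu-\mu'|$ is small enough, every stationary point for $\mu'$ within that distance has its state in the set $\cO_\varepsilon$ for $\mu'$. By Theorem~\ref{thm:iid}, it equals $\hat\bb_{\mu'}$. Applying this to the finitely many steps of the grid completes the proof.
\end{proof}

\end{document}
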